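\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MAR}{\mathrm{MAR}}

\begin{document}

\title{Generalized Orthogonal Matching Pursuit Preconditions Itself on Randomly Rotated Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) adds $N\ge1$ indices per iteration to its estimate of the support of a $K$-sparse signal. Wen, Zhou, Li and Tang tested their sufficient condition for gOMP on matrices $A=DU$, where $U$ is a random orthogonal matrix of order $n$ and $D$ is a well-conditioned diagonal matrix. We ask what happens when $D$ is arbitrary, and show that the selected indices, right or wrong, precondition the problem. Let $\kappa$ be the squared condition number of $D$. For fixed $D$ with $\kappa$ polynomial in $n$, gOMP recovers all $K$-sparse signals in $Kn^{o(1)}$ iterations with high probability. If $D$ may depend on $U$, the worst case for $N=1$ and $K=n^{o(1)}$ becomes $n^{2/3+o(1)}$. For large $N$, $2K+O(1+\log\kappa/\log n)$ iterations suffice for all $D$ at once, and this dependence on $\kappa$ is optimal. In the setting of the tests with $N=K$, flat signals are recovered in $K$ iterations for $\kappa$ up to $\exp(K^c)$, whereas the restricted isometry condition allows only $\kappa<3+2\sqrt2$.
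\end{abstract}

\section{Introduction}

In sparse recovery, a vector $x\in\mathbb R^n\setminus\{0\}$ whose support $\Omega$ has at most $K$ elements is to be found from
\begin{equation}
y=Ax+v,
\end{equation}
where $A\in\mathbb R^{m\times n}$ is known and $v$ is noise. Guarantees are usually stated through the restricted isometry constant (RIC) $\delta_s$ \cite{CT}, the least $\delta$ such that $\big|\|Aw\|^2-\|w\|^2\big|\le\delta\|w\|^2$ for all $s$-sparse $w$.

Algorithm~\ref{alg} describes gOMP \cite{WKS,LT}, with an iteration limit $T$. For $N=1$ it is orthogonal matching pursuit (OMP).

\begin{algorithm}[h]
\caption{gOMP}\label{alg}
Input: $y$, $A$, $N$, $T$ and $\epsilon=\|v\|$.\\
Initialize: $k=0$, $r^0=y$, $S_0=\emptyset$.
\begin{algorithmic}[1]
\WHILE{$k<T$ and $\|r^k\|>\epsilon$}
\STATE Let $J_k$ index the $N$ entries of $A^Tr^k$ outside $S_k$ of largest modulus, with ties broken arbitrarily.
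\STATE $S_{k+1}=S_k\cup J_k$.
\STATE Let $r^{k+1}$ be the least squares residual of $y$ on the columns in $S_{k+1}$, and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
Output: $S_k$ and the least squares solution on $S_k$.
\end{algorithm}

Wen, Zhou, Li and Tang \cite{WZLT} proved that every iteration finds a correct index if the noise is small and
\begin{equation}\label{e:ric}
\delta_{NK+1}<1/\sqrt{K/N+1}.
\end{equation}
Chen and Ge \cite{CG} obtained the same bound, and showed that the first iteration can fail at equality. A small absolute bound on a suitable RIC gives recovery in $O(K)$ iterations \cite{Zhang,Xu,WKLS}.

For badly conditioned matrices, Zhang \cite{Zhang} bounds the number of OMP iterations by $K$ times a restricted condition number, up to a logarithm. In worst-case sparse least squares, linear dependence on the restricted condition number is unavoidable for OMP \cite{AS}. Under a small-set expansion hypothesis, no polynomial-time algorithm improves its exponent \cite{LMW}. The product of a fixed matrix and a random one has a small RIC when the stable rank of the fixed matrix is at least of order $K\log(n/K)$ \cite{KR}, but one large singular value destroys this hypothesis.

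The numerical tests in \cite{WZLT} use
\begin{equation}\label{e:DU}
A=DU,
\end{equation}
where $U$ is a random orthogonal matrix of order $n=NK+1$, and the diagonal of $D$ is confined to an interval that enforces \eqref{e:ric}. No failure was observed. In this paper, we ask how badly conditioned $D$ can be before gOMP fails on these matrices.

We take $U$ to be Haar distributed, of any order $n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the squared diagonal entries of $D$, of which $m$ are nonzero, and put
\[
\kappa=\lambda_1/\lambda_m .
\]
Zero rows are discarded, so $A$ is $m\times n$. The following statements hold with high probability for all $K$-sparse signals simultaneously, provided that $m$ is at least $N$ times the number of iterations.
\begin{itemize}
\item For fixed $D$, the number of iterations is at most $CK(\log n)^2\exp(C\sqrt{\log\kappa\,\log\log n})$. No assumption on the RIC or the stable rank is needed.
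\item If $D$ may depend on $U$ and $\kappa\le n^{O(1)}$, then OMP needs at most $K^{1/3}n^{2/3+o(1)}$ iterations. The exponent $2/3$ is sharp.
\item If $N\ge n^{1-c}K^c$, then $2K+O(1+\log\kappa/\log(n/K))$ iterations suffice for every $D$. The logarithmic term is necessary.
\item In the setting of the tests, $K$ iterations suffice for signals of moderate dynamic range, even when $\kappa$ is exponential in a power of $\min(N,K)$.
\end{itemize}

The reason is that projecting out the selected columns improves the conditioning of the others. The analysis in \cite[Lemma 2]{WZLT} uses only that it does not worsen it. One could of course whiten $A$ in advance. Our results say that the unmodified algorithm largely does so by itself. Since gOMP is unchanged when $A$ and $y$ are multiplied on the left by an orthogonal matrix, \eqref{e:DU} covers all random matrices whose law is invariant under orthogonal maps on the right.

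Section~\ref{s:lem} collects notation and tools, and Section~\ref{s:main} gives the main results. Section~\ref{s:test} treats the test matrices of \cite{WZLT}, and Section~\ref{s:con} concludes. The longer proofs are in the appendices.

\section{Notation and Useful Lemmas}\label{s:lem}

\subsection{Notation}

We write $[j]=\{1,\dots,j\}$, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. The matrix $A_S$ consists of the columns in $S$, and $P_S^\perp$ projects onto the orthogonal complement of their span. The matrix $U_{R,S}$ has rows $R$ and columns $S$, while $U_R$ has rows $R$ and all columns. The $\min(a,b)$ singular values of an $a\times b$ matrix are listed in \emph{increasing} order, $\sigma_1\le\sigma_2\le\cdots$.

The letters $C,c$ denote positive absolute constants, which may change unless they carry a subscript. We assume that $n$ exceeds an absolute constant and that $K<n$. \emph{With high probability} (w.h.p.) means with probability at least $1-C/n$ over $U$. Almost surely all square submatrices of $U$ are invertible, so any $m$ columns of $A$ are independent.

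As in \cite{WZLT}, let $\SNR=\|Ax\|^2/\|v\|^2$ and $\MAR=Kx_{\min}^2/\|x\|^2$, where $x_{\min}=\min_{i\in\Omega}|x_i|$. We assume throughout that
\begin{equation}\label{e:snr}
v=0,\quad\text{or}\quad m=n\ \text{ and }\ \SNR\cdot\MAR\ge16K\kappa .
\end{equation}
The second alternative gives $\lambda_nx_{\min}^2\ge16\|v\|^2$. Hence, in both cases, if $\Omega\not\subseteq S$ and $|S\cup\Omega|\le m$, then
\begin{equation}\label{e:noise}
P_S^\perp Ax\ne0,\qquad \|P_S^\perp Ax\|\ge4\|v\| .
\end{equation}
The residual test therefore does not stop gOMP at such a set $S$. It does stop gOMP once $\Omega\subseteq S$. We say that gOMP \emph{recovers $x$ in $T$ iterations} if $\Omega\subseteq S_k$ for some $k\le T$. For $v=0$ and $Nk\le m$, the output is then $x$. Step $k$, which produces $J_k$, is a \emph{miss} if $J_k\cap\Omega=\emptyset$.

\subsection{Useful lemmas}

The first lemma is a Haar version of familiar Gaussian estimates. Bounds for intermediate singular values such as (a) go back to Szarek \cite{Sz}.

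\begin{lemma}\label{l:haar}
Let $X$ be a fixed $a\times b$ submatrix of $U$ or $U^T$, with $h=a-b\ge0$, and let $\varepsilon>0$.

(a) If $h\ge1$ and $1\le j\le b$, then
\begin{gather*}
\E(\sigma_1\cdots\sigma_j)^{-h}\le(C\sqrt{an}/h)^{jh},\\
\Pr\{(\sigma_1\cdots\sigma_j)^{1/j}\le\varepsilon h/\sqrt{an}\}\le(C\varepsilon)^{jh}.
\end{gather*}

(b) If $\tau\ge1$, then $\Pr\{\|X\|^2>C\tau a/n\}\le e^{-\tau a}$.

(c) If $h=0$, then $\Pr\{\sigma_1\le\varepsilon\}\le C\varepsilon n^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:haar}.
\end{IEEEproof}

\begin{lemma}\label{l:split}
Let $\|X\|\le1$, let $V$ be a subspace, and let $0<\sigma,\eta\le1$. Suppose that $\|Xw\|\ge\sigma\,\mathrm{dist}(w,V)$ for all $w$, and that $\|Xw\|\ge\eta\|w\|$ for $w\in V$. Then $\|Xw\|\ge\sigma\eta\|w\|/3$ for all $w$.
\end{lemma}
\begin{IEEEproof}
Write $w=w_1+w_2$ with $w_1\in V$ and $w_2\perp V$. Then $\|w_2\|\le\|Xw\|/\sigma$ and $\|w_1\|\le(\|Xw\|+\|w_2\|)/\eta$. Adding these bounds gives the claim.
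\end{IEEEproof}

The next lemma is a count of the type proved in \cite{Zhang}, in a form that keeps the norms of the \emph{projected} columns. The use of these norms in the residual recursion comes from Siegel and Xu \cite{SX} and Li and Siegel \cite{LS}.

\begin{lemma}\label{l:count}
Suppose that gOMP performs $T$ iterations, that $\Omega\not\subseteq S_T$, and that $NT+K\le m$. Put $\mu=\sigma_1^2(A_{S_T\cup\Omega})$ and $L_k=\|P_{S_k}^\perp A_{J_k}\|^2$. Then
\begin{align}
\sum_{\text{misses }k<T}\frac{\mu}{L_k}&\le\frac{16K}{N},\label{e:miss}\\
\sum_{k<T}\frac{\mu}{L_k}&\le\frac{4K}{\min(N,K)}\log\frac{3\|Ax\|^2}{\mu x_{\min}^2}.\label{e:all}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:count}.
\end{IEEEproof}

An \emph{$r$-chain} is a finite sequence $I_1\subset I_2\subset\cdots$ of subsets of $[n]$ with $|I_t|=tr$. An individual submatrix of $U$ can be very close to singular. The following lemma says that this cannot happen often along a chain.

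\begin{lemma}\label{l:chain}
W.h.p., for all integers $r\ge\sqrt n/8$ and $q\ge1$ with $(q+1)r\le n$, and all $r$-chains $(R_t)$ and $(I_t)$,
\[
\prod_{t=1}^q\sigma_1(U_{R_{t+1},I_t})\ge(r/n)^{Cq}.
\]
The same holds for $U^T$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:chain}.
\end{IEEEproof}

\section{Main results}\label{s:main}

We start with the preconditioning lemma. Along any order of selection, $q$ blocks of columns reduce $\kappa$ to $\kappa^{4/q}$ on average, up to a factor that does not depend on $D$.

\begin{lemma}\label{l:pre}
There is $C_1\ge1$ such that w.h.p. the following holds for all $D$. Let $r\ge\sqrt n/8$, $q\ge1$ and $(q+4)r\le m$. For every $r$-chain $(I_t)$ and every $\Omega$ with $|\Omega|\le r$, the numbers
\[
\chi_t=\frac{\|P_{I_t}^\perp A\|^2}{\sigma_1^2(A_{I_{t+1}\cup\Omega})},\qquad 2\le t\le q+1,
\]
satisfy $\chi_t\ge1$ and
\begin{equation}\label{e:pre}
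(\chi_2\cdots\chi_{q+1})^{1/q}\le\kappa^{4/q}(n/r)^{C_1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $j\in I_{t+1}\setminus I_t$ we have $\|P_{I_t}^\perp Ae_j\|\ge\sigma_1(A_{I_{t+1}\cup\Omega})$, so $\chi_t\ge1$.

Let $R_t$ be the rows carrying $\lambda_1,\dots,\lambda_{tr}$, and put $X=U_{R_{t-1},I_t}$. Given $w$, subtract $X^\dagger U_{R_{t-1}}w$ from its coordinates in $I_t$, as in the analysis of randomized range finders \cite{HMT}. The result $\tilde w$ satisfies $U_{R_{t-1}}\tilde w=0$, $\|\tilde w\|\le2\|w\|/\sigma_1(X)$ and $P_{I_t}^\perp Aw=P_{I_t}^\perp A\tilde w$. Thus
\[
\|P_{I_t}^\perp A\|^2\le4\lambda_{(t-1)r}/\sigma_1^2(U_{R_{t-1},I_t}).
\]
Next list $\Omega$, then the remaining elements of $I_1$, then those of $I_2$, and so on, and finally all other indices. The initial segments of this list give an $r$-chain $(I'_t)$ with $I_{t+1}\cup\Omega\subseteq I'_{t+2}$. Hence
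\[
\sigma_1^2(A_{I_{t+1}\cup\Omega})\ge\lambda_{(t+3)r}\,\sigma_1^2(U_{R_{t+3},I'_{t+2}}).
\]
Multiply over $t$. The ratios $\lambda_{(t-1)r}/\lambda_{(t+3)r}$ telescope to at most $\kappa^4$. All singular values of submatrices of $U$ are at most one, so Lemma~\ref{l:chain}, with $q$ and with $q+3\le4q$, bounds the two remaining products.
\end{IEEEproof}

This gives an iteration bound that is logarithmic in $\kappa$.

\begin{theorem}\label{t:log}
Let $c_1=1/(16C_1)$. W.h.p. the following holds for all $D$, $N$ and $K$. Put $u=\lceil n^{1-c_1}K^{c_1}/N\rceil$ and
\begin{equation}\label{e:log}
T=2K+u\Big(6+\frac{64\log\kappa}{\log(n/K)}\Big).
\end{equation}
If $NT\le m$, then gOMP recovers every $K$-sparse signal in $T$ iterations.
\end{theorem}
\begin{IEEEproof}
Let $z=n/K$, $r=Nu$ and
\[
q=\lceil2K/u\rceil+\lceil64\log\kappa/\log z\rceil .
\]
Then $(q+4)u\le T$, $r\ge\max(K,\sqrt n)$ and $5\le n/r\le z^{c_1}$. Suppose that $x$ is not recovered in $(q+2)u$ iterations, and apply Lemma~\ref{l:pre} to $I_t=S_{tu}$. The right side of \eqref{e:pre} is at most $z^{1/8}$. Since every $\chi_t\ge1$, at least $3q/4$ values of $t$ have $\chi_t\le z^{1/2}$.

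Fix such a $t$. The steps $tu\le k<(t+1)u$ have $L_k\le\|P_{I_t}^\perp A\|^2$. By \eqref{e:miss}, applied to the first $(t+1)u$ iterations, the number of misses among these steps is at most
\[
16K\chi_t/N\le16u\,z^{c_1-1/2}\le16u\cdot5^{-7}<u/4 .
\]
So at least $9qu/16>K$ steps each select a new index of $\Omega$, which is impossible.
\end{IEEEproof}

Theorem~\ref{t:log} allows at least $n^{1-c_1}$ selected indices. Far fewer are needed when the spectrum has one stretch of slow decay. The singular values before and after that stretch do not matter.

\begin{theorem}\label{t:spec}
Let $Q=\lceil C_0\log n\rceil$, with $C_0$ large enough. Consider integers $t\ge\max(K,\log n)$ for which $p=Nt$ satisfies $Qp\le m$.

(i) Fix $D$. W.h.p., gOMP recovers every $K$-sparse signal in $4t$ iterations whenever
\begin{equation}\label{e:fix}
p\ge CK\log n\cdot\lambda_p/\lambda_{Qp}.
\end{equation}

(ii) W.h.p., the same conclusion holds for all $D$ simultaneously whenever
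\begin{equation}\label{e:adv}
p^3\ge CKn^2\cdot\lambda_p/\lambda_{Qp}.
\end{equation}
In both parts the event does not depend on $N$, $K$ or $t$. In (i), assumption \eqref{e:snr} may be replaced, for any $m$, by $\SNR\cdot\MAR\ge CK\lambda_1/\lambda_{Qp}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:spec}.
\end{IEEEproof}

For a power law $\lambda_i=i^{-\gamma}$ we have $\lambda_p/\lambda_{Qp}=Q^\gamma$, so part (i) immediately gives the following.

\begin{corollary}\label{c:power}
Fix $D$ with $\lambda_i=i^{-\gamma}$ for $i\le m$, where $\gamma>0$. For a constant $C_\gamma$ depending only on $\gamma$, let
\[
T=C_\gamma\big(K+\log n+K(\log n)^{1+\gamma}/N\big).
\]
If $NT\log n\le m$, then w.h.p. gOMP recovers every $K$-sparse signal in $T$ iterations.
\end{corollary}

\begin{remark}
For $\gamma>1$ the stable rank $\sum_i\lambda_i/\lambda_1$ is bounded, so \cite{KR} does not apply. Zhang's theorem \cite{Zhang} requires an order $s\ge4K\rho_+(1)/\rho_-(s)$, where $\rho_\pm(s)$ are the extreme values of $\|Aw\|^2$ on $s$-sparse unit vectors. Here $\rho_+(1)\ge1/n$. Testing a vector on $s$ fixed columns that is annihilated by the $s-1$ leading rows gives $\E\rho_-(s)=O(s^{1-\gamma}/n)$. Thus, for $\gamma\ge2$ and large $K$, that requirement typically fails at any given $s$.
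\end{remark}

A pigeonhole argument finds a suitable stretch in every spectrum.

\begin{corollary}\label{c:any}
Let $H=C(\log n)^2\exp(C\sqrt{\log\kappa\,\log\log n})$. W.h.p., gOMP recovers every $K$-sparse signal in $T$ iterations, provided that $NT\le m$, where

(i) $T=KH$, for a fixed $D$;

(ii) $T=(K+K^{1/3}n^{2/3}/N)H$, for all $D$ simultaneously.

In particular, $H=n^{o(1)}$ if $\kappa\le n^{O(1)}$.
\end{corollary}
\begin{IEEEproof}
Let $\Delta=\exp\sqrt{\log\kappa\log Q}$, and let $J$ be the least positive integer with $J^2\ge\log\kappa/\log Q$. Then $\kappa^{1/J}\le\Delta$ and $Q^J\le Q\Delta$. In the two cases take, respectively,
\begin{align*}
t_0&=\lceil C\Delta K\log n\rceil,\\
t_0&=\lceil C\Delta(K\log n+K^{1/3}n^{2/3}/N)\rceil .
\end{align*}
Then $Q^Jt_0\le T$. The ratios $\lambda_p/\lambda_{Qp}$ for $p=NQ^jt_0$, $0\le j<J$, have product at most $\kappa$. One of them is therefore at most $\Delta$, and Theorem~\ref{t:spec} applies with the corresponding $t=Q^jt_0$.
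\end{IEEEproof}

We now turn to lower bounds. In both of them $D$ depends on $U$.

\begin{theorem}\label{t:low}
Let $v=0$.

(i) W.h.p. there is an invertible $D$ with $\kappa\le n^6+1$ such that, for $x=e_1$ and every $N$, gOMP does not recover $x$ in $cn^{2/3}/N$ iterations.

(ii) Fix integers $N\ge\sqrt n/2$ and $T\ge1$ with $NT<n$. W.h.p. there are an invertible $D$ with $\kappa\le n^{CT}$ and a $1$-sparse $x$ that gOMP does not recover in $T$ iterations.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:low}.
\end{IEEEproof}

\begin{remark}
Let $N=1$, $K=n^{o(1)}$ and $m=n$. By Corollary~\ref{c:any} and Theorem~\ref{t:low}(i), the worst case over all $D$ with $\kappa\le n^7$ is $n^{2/3+o(1)}$ iterations. Any one such $D$, chosen independently of $U$, costs only $n^{o(1)}$ iterations.
\end{remark}

\begin{remark}
If $N\ge n^{1-c_1}K^{c_1}$ and $K\le\sqrt n$, then \eqref{e:log} is $2K+O(1+\log\kappa/\log n)$. By Theorem~\ref{t:low}(ii), the last term is optimal up to a constant.
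\end{remark}

\section{The numerical test setting}\label{s:test}

The tests in \cite{WZLT} have $m=n=NK+1$ and allow $K$ iterations. For these dimensions, \eqref{e:ric} forces
\[
\kappa<\frac{(\sqrt{N+K}+\sqrt N)^2}{K}<\frac{4N}{K}+2 .
\]
We report no new simulations. Instead, we prove that the same experiment succeeds on a much larger range.

\begin{theorem}\label{t:test}
Let $m=n=NK+1$. W.h.p., for all $D$, gOMP recovers in $K$ iterations every $K$-sparse signal with
\begin{equation}\label{e:test}
\log(3K\kappa/\MAR)\le c\min(N,K)^c .
\end{equation}
If $N\ge K$, then w.h.p. it fails for some $D$ with $\kappa\le N^{CK}$ and some $1$-sparse signal.
\end{theorem}
\begin{IEEEproof}
Let $M=\min(N,K)$ and $q=\lceil\log(3K\kappa/\MAR)\rceil\ge2$. If $c$ is small enough, then \eqref{e:test} implies
\begin{equation}\label{e:M}
M>24e^4q^2(12q)^{C_1}.
\end{equation}
Put $u=\lfloor K/(q+4)\rfloor\ge K/(6q)$ and $r=Nu$. Then $q+4\le n/r\le12q$ and $r\ge\max(K,\sqrt n)$.

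Suppose that recovery fails. Lemma~\ref{l:pre} with $I_t=S_{tu}$ gives a $t$ with $\chi_t\le e^4(12q)^{C_1}$. Apply \eqref{e:all} to the first $(t+1)u$ iterations and keep the last $u$ terms. Since $\mu\ge\lambda_n$, the logarithm there is at most $q$. We obtain $u/\chi_t\le4Kq/M$, which contradicts \eqref{e:M}.

The last assertion is Theorem~\ref{t:low}(ii) with $T=K$.
\end{IEEEproof}

For example, let $N=K$ be large, and consider signals whose nonzero entries have equal modulus. The least $\kappa$ at which some $D$ causes a failure lies between $\exp(K^c)$ and $\exp(CK\log K)$. Condition \eqref{e:ric} covers only $\kappa<3+2\sqrt2$.

\section{Conclusion}\label{s:con}

On the matrices $DU$, the indices selected by gOMP remove the dominant singular directions. For fixed $D$, a polynomial condition number costs only a factor $n^{o(1)}$ in the number of iterations. For $D$ chosen after $U$, we found the sharp exponent $2/3$ for OMP and the sharp logarithmic dependence on $\kappa$ for large $N$.

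Some gaps remain. The exponents in Theorems~\ref{t:log} and~\ref{t:test} are small and not optimized. We have not shown that the factor $K^{1/3}$ is necessary. We also do not know whether $H$ in Corollary~\ref{c:any}(i) can be replaced by a power of $\log(n\kappa)$.

\appendices

\section{Proof of Lemma~\ref{l:haar}}\label{a:haar}

We may take $X=U_{[a],[b]}$. Let $\pi_i$ be the squared distance of column $i$ of $X$ from the span of the earlier ones. Given the first $i-1$ columns of $U$, column $i$ is uniform on the unit sphere of their orthogonal complement. Then $\pi_i$ is the squared norm of its projection onto the $(a-i+1)$-dimensional subspace of that complement consisting of vectors supported on $[a]$. So the $\pi_i$ are independent, and
\begin{equation}\label{e:beta}
\E\pi_i^\beta=\frac{G(a-i+1,\beta)}{G(n-i+1,\beta)},
\end{equation}
where $G(d,\beta)=2^\beta\Gamma(d/2+\beta)/\Gamma(d/2)$ is the $\beta$th moment of a chi-square variable with $d$ degrees of freedom. We have $G(d,\beta)\le(d+2\beta)^\beta$ for $\beta>0$, and $G(d,\beta)\ge d^\beta$ for $\beta<0$ or $\beta\ge1$. By Stirling's formula,
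\[
G(h+1,-h/2)\le(C/h)^{h/2},\quad G(1,h/2)\ge(ch)^{h/2}.
\]

(a) The trailing principal minor of order $j$ of $(X^TX)^{-1}$ is $Z=(\pi_{b-j+1}\cdots\pi_b)^{-1}$. By \eqref{e:beta},
\[
\E Z^{h/2}\le(Cn/h)^{jh/2}.
\]
By rotation invariance, $(X^TX)^{-1}$ has the law of $O\,\mathrm{diag}(\sigma_i^{-2})O^T$, where $O$ is an independent Haar matrix of order $b$. Let $O'$ consist of the last $j$ rows and the first $j$ columns of $O$. The Cauchy--Binet formula gives
\[
\E Z^{h/2}\ge\E(\sigma_1\cdots\sigma_j)^{-h}\cdot\E|\det O'|^h .
\]
Formula \eqref{e:beta}, applied to $O'$, gives
\[
\E|\det O'|^h\ge\Big(\frac{G(1,h/2)}{G(b,h/2)}\Big)^j\ge(ch/a)^{jh/2}.
\]
These three inequalities prove the moment bound. Markov's inequality gives the tail bound.

(b) For a fixed unit vector $w$, $\|Xw\|^2$ has the law of $\pi_1$, and $\E\pi_1^{\tau a}\le(3\tau a/n)^{\tau a}$. Apply Markov's inequality on a $1/2$-net of the sphere with at most $5^b$ points.

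(c) If $\sigma_1\le\varepsilon$, then some column is within $\varepsilon\sqrt b$ of the span of the others. Each such distance has the law of $\sqrt{\pi_b}$, the modulus of one coordinate of a random unit vector in dimension at most $n$. The probability is therefore at most $Cb\cdot\varepsilon\sqrt{bn}\le C\varepsilon n^2$. \hfill$\Box$

\section{Proof of Lemma~\ref{l:count}}\label{a:count}

Put $E_k=\|r^k\|^2$, $g=A^Tr^k$, $\Omega_k=\Omega\setminus S_k$, $a_k=\|x_{\Omega_k}\|_1$ and $b_k=\|x_{\Omega_k}\|^2$. By \eqref{e:noise}, $\|r^k\|\ge\frac34\|P_{S_k}^\perp Ax\|\ge3\|v\|$ for $k\le T$. Hence
\begin{equation}\label{e:basic}
E_k\ge\tfrac9{16}\mu b_k,\qquad x_{\Omega_k}^Tg_{\Omega_k}=E_k-v^Tr^k\ge\tfrac23E_k .
\end{equation}
The vector $r^k-r^{k+1}$ is the projection of $r^k$ onto the range of $P_{S_k}^\perp A_{J_k}$, so
\begin{equation}\label{e:drop}
E_k-E_{k+1}\ge\|g_{J_k}\|^2/L_k .
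\end{equation}

The selection rule and \eqref{e:basic} give
\[
\|g_{J_k}\|^2\ge\frac{\min(N,K)}{K}\|g_{\Omega_k}\|^2\ge\frac{\min(N,K)}{4K}\mu E_k .
\]
Thus $\log(E_k/E_{k+1})\ge\min(N,K)\mu/(4KL_k)$. Summing, with $E_0\le\frac{25}{16}\|Ax\|^2$ and $E_T\ge\frac9{16}\mu x_{\min}^2$, proves \eqref{e:all}.

From now on, $k$ and $l$ range over misses. At a miss, each entry of $g_{J_k}$ has modulus at least $\|g_{\Omega_k}\|_\infty\ge2E_k/(3a_k)$. By \eqref{e:drop},
\[
\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{4N}{9L_ka_k^2}.
\]
Let $h_k=\sum_{l\le k}(L_la_l^2)^{-1}$. The residual norm never increases, and $b_{k+1}=b_k$ at a miss. Summing and using \eqref{e:basic}, we get
\begin{equation}\label{e:hb}
h_kb_k\le\theta:=4/(N\mu).
\end{equation}
We will use twice the following inequality for positive numbers:
\begin{equation}\label{e:sqrt}
\sum_i\frac{\xi_i}{\sqrt{\xi_1+\dots+\xi_i}}\le2\Big(\sum_i\xi_i\Big)^{1/2}.
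\end{equation}

For each $i$ lying in some $\Omega_k$, let $k(i)$ be the last miss with $i\in\Omega_{k(i)}$. Then $\Omega_k=\{i:k(i)\ge k\}$. Order this set by decreasing $k(i)$. By \eqref{e:hb} and \eqref{e:sqrt},
\[
\sum_{i\in\Omega_k}x_i^2\sqrt{h_{k(i)}}\le\sum_{i\in\Omega_k}\frac{\sqrt\theta\,x_i^2}{\sqrt{b_{k(i)}}}\le2\sqrt{\theta b_k}\le\frac{2\theta}{\sqrt{h_k}} .
\]
The Cauchy--Schwarz inequality now gives $a_k^2\le2\theta h_k^{-1/2}\sum_{i\in\Omega_k}h_{k(i)}^{-1/2}$. Divide by $L_ka_k^2$, sum over $k$, and use \eqref{e:sqrt} again:
\[
\sum_k\frac1{L_k}\le\sum_i\frac{2\theta}{\sqrt{h_{k(i)}}}\sum_{k\le k(i)}\frac{(L_ka_k^2)^{-1}}{\sqrt{h_k}}\le4\theta K .
\]
This is \eqref{e:miss}. \hfill$\Box$

\section{Proof of Lemma~\ref{l:chain}}\label{a:chain}

We control the intermediate singular values by a union bound, and the remaining directions by fresh randomness. Huang and Tikhomirov \cite{HT} use a similar division for Gaussian elimination. Here the fresh randomness must be used jointly along the chain, since no single submatrix has a tail small enough for a union bound over all chains.

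Fix $r$ and $q$, and let $h=\lfloor r/4\rfloor$, so that $h\ge r/8$ and $h^2\ge cn$. The matrix $U$ has at most $4^n$ submatrices. Apply Lemma~\ref{l:haar}(a) with $j=h$ and a small constant $\varepsilon$. Except with probability $e^{-n}$, every $(b+h)\times b$ submatrix with $b\ge h$ satisfies
\begin{equation}\label{e:bulk}
\sigma_h\ge cr/n .
\end{equation}

Fix two chains, and reveal the rows of $U$ in an order compatible with $(R_t)$. Let $X_t=U_{R_{t+1},I_t}$, and let $X_t'$ consist of its first $tr+h$ rows. Let $V_t\subset\mathbb R^{I_t}\subset\mathbb R^n$ be spanned by the right singular vectors of $X_t'$ for $\sigma_1,\dots,\sigma_h$.

Let $\Pi$ project onto the orthogonal complement of the first $tr+h$ rows of $U$. As a function of these rows, choose an $h$-dimensional subspace of that complement containing $\Pi V_t$. Let $\eta_t\le1$ be the least singular value of the next $2h$ rows of $U$, restricted to this subspace. For a unit vector $w\in V_t$ we have $\|\Pi w\|^2=1-\|X_t'w\|^2$, and so
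\[
\|X_tw\|^2\ge\|X_t'w\|^2+\eta_t^2\|\Pi w\|^2\ge\eta_t^2 .
\]
On the event \eqref{e:bulk}, Lemma~\ref{l:split} therefore gives
\begin{equation}\label{e:eta}
\sigma_1(X_t)\ge c\eta_tr/n .
\end{equation}

Given the first $tr+h$ rows, $\eta_t$ has the law of the least singular value of a $2h\times h$ submatrix of a Haar matrix of order $n-tr-h$. By Lemma~\ref{l:haar}(a), the conditional expectation of $\eta_t^{-h}$ is at most $(Cn/r)^h$. Moreover, $\eta_t$ is determined by the first $(t+1)r$ rows. Successive conditioning and Markov's inequality give, for any $C'$,
\[
\Pr\Big\{\prod_{t=1}^q\eta_t\le(r/n)^{C'q}\Big\}\le\big(C(r/n)^{C'-1}\big)^{hq}.
\]
There are at most $\binom nr^{2q+1}\le(en/r)^{3qr}$ pairs of chains. Since $n/r\ge2$ and $h\ge r/8$, a large absolute $C'$ makes the total probability at most $e^{-qr}$. Summing over $q$ and $r$ and using \eqref{e:eta} proves the claim for $U$. The matrix $U^T$ is also Haar distributed. \hfill$\Box$

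\section{Proof of Theorem~\ref{t:spec}}\label{a:spec}

Fix $p$ and $t$, and put $b=Qp$. We list three events, each of which fails with probability $O(n^{-3})$. A union bound then covers all pairs $(p,t)$.

For all $R,S,S'$ of sizes $p,2p,4p$, respectively,
\begin{align}
\prod_{i=1}^t\sigma_i^2(U_{R,S})&\ge(cp/n)^t,\label{e:E1}\\
\|U_{R,S'}\|^2&\le C(p/n)\log n .\label{e:E2}
\end{align}
For \eqref{e:E1}, Lemma~\ref{l:haar}(a) bounds the failure probability by $n^{3p}(C\varepsilon)^{tp}$. A small constant $\varepsilon$ suffices because $t\ge\log n$. For \eqref{e:E2}, use Lemma~\ref{l:haar}(b) with $\tau=2\log n$.

Order the rows by decreasing $\lambda_i$. Call a set of $b$ consecutive rows a \emph{block}. The third event is that, for every block $B$ and every $5p$-sparse unit vector $w$,
\begin{equation}\label{e:E3}
\alpha b/n\le\|U_Bw\|^2\le\alpha'b/n .
\end{equation}
In case (i) there are at most $n$ blocks and $n^{5p}$ supports. Since $b\ge C_0p\log n$, Lemma~\ref{l:haar} gives \eqref{e:E3} with $\alpha=c$ and $\alpha'=C$.

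In case (ii) we must cover all sets $B$ of size $b$. In Lemma~\ref{l:haar}(a), take $j=1$ and $C\varepsilon=b/(e^2n)$. The failure probability is at most
\[
(en/b)^bn^{5p}\big(b/(e^2n)\big)^{b-5p}\le e^{-b}n^{10p}\le n^{-3}.
\]
This gives $\alpha=c(b/n)^2$. Lemma~\ref{l:haar}(b) with $\tau=2\log n$ gives $\alpha'=C\log n$. Thus
\begin{equation}\label{e:ratio}
\frac{\alpha'}{\alpha}\le C\ \text{ in (i)},\qquad
\frac{\alpha'}{\alpha}\le\frac{Cn^2}{p^2\log n}\ \text{ in (ii)}.
\end{equation}

Assume the three events. Let $R$ be the first $p$ rows, and let $\Sigma=\sum_{1\le i\le n/b}\lambda_{ib}$. Sum \eqref{e:E3} over successive disjoint blocks. For the upper bound, cover any leftover rows by the last block. For $5p$-sparse unit vectors $w$ we obtain
\begin{align}
\|Aw\|^2&\ge\mu_0:=\alpha\Sigma b/n,\label{e:mu0}\\
\|Aw\|^2&\le M:=\alpha'(\lambda_p+\Sigma)b/n\quad\text{if }U_Rw=0.\label{e:M0}
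\end{align}
Since $\Sigma\ge\lambda_b$, we have $M/\mu_0\le2(\alpha'/\alpha)\lambda_p/\lambda_b$.

Suppose that $\Omega\not\subseteq S_{4t}$. Fewer than $K\le t$ steps select a correct index, so there is a set $F$ of $t$ misses with $2t\le k<4t$. For $k\in F$, choose a unit vector $w_k$ supported on $J_k$ with $\|P_{S_k}^\perp Aw_k\|^2=L_k$. These vectors are the orthonormal columns of a matrix $W$.

Put $S=S_{2t}$ and $Y=U_{R,S}^\dagger U_RW$. Obtain $\tilde W$ from $W$ by placing $-Y$ in the rows $S$, where $W$ vanishes. Then $U_R\tilde W=0$ and $\tilde W^T\tilde W=I+Y^TY$.

The vector $\tilde w_k-w_k$ and all earlier columns of $\tilde W$ are supported on $S_k$. Hence $L_k$ is at most the squared distance of $A\tilde w_k$ from the span of the earlier columns of $A\tilde W$. As in \cite{LS}, we multiply these distances to form a volume. By \eqref{e:M0},
\[
\prod_{k\in F}L_k\le\det(\tilde W^TA^TA\tilde W)\le M^t\det(I+Y^TY).
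\]
Let $\nu=\|U_{R,S_{4t}}\|$ and $\sigma_i=\sigma_i(U_{R,S})\le\nu$. The $i$th largest singular value of $Y$ is at most $\nu/\sigma_i$. By \eqref{e:E1} and \eqref{e:E2},
\[
\det(I+Y^TY)\le\prod_{i=1}^t\frac{2\nu^2}{\sigma_i^2}\le(C\log n)^t .
\]
The arithmetic--geometric mean inequality, \eqref{e:mu0} and \eqref{e:miss} now yield
\[
\frac{t\mu_0}{CM\log n}\le\sum_{k\in F}\frac{\mu_0}{L_k}\le\frac{16K}{N}.
\]
Therefore $p\le CK\log n\,(\alpha'/\alpha)\lambda_p/\lambda_b$. By \eqref{e:ratio}, this contradicts \eqref{e:fix} or \eqref{e:adv} when the constant there is large enough.

Finally, in case (i) the same summation over blocks gives $\|Ax\|^2\le C(\lambda_1/\lambda_b)\mu_0\|x\|^2$. The alternative noise condition thus implies $\mu_0x_{\min}^2\ge16\|v\|^2$. This gives \eqref{e:noise} for $|S\cup\Omega|\le5p$, which is all that was used. \hfill$\Box$

\section{Proof of Theorem~\ref{t:low}}\label{a:low}

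\emph{Part (i).} Let $r=2\lfloor c'n^{2/3}/2\rfloor$, where the small constant $c'$ is chosen below. Let $R$ index the $r$ entries of $Ue_1$ of least modulus. Write $Ue_1=\xi/\|\xi\|$ with $\xi$ standard Gaussian. By Chernoff bounds, w.h.p. $\|\xi\|^2\ge n/2$ and at least $r$ entries satisfy $|\xi_i|\le4r/n$. Hence
\begin{equation}\label{e:small}
\|U_Re_1\|^2\le32r^3/n^3\le32c'^3/n .
\end{equation}
W.h.p. we also have
\begin{align}
\sigma_1(U_{R,I})&\ge n^{-5}&&\text{for all }|I|=r/2,\label{e:thin}\\
\sigma_1(U_{R,I})&\ge c_2&&\text{for all }|I|=\lceil n/2\rceil,\label{e:spread}
\end{align}
where $c_2$ does not depend on $c'$. Both follow from Lemma~\ref{l:haar}(a) with $j=1$ and a union bound over $R$ and $I$. The failure probabilities are at most $n^{3r/2}(Cn^{-4})^{r/2}$ and $4^n(Cc_2)^{n/4}$, respectively.

Let $d_i^2=1+n^{-6}$ for $i\in R$ and $d_i^2=n^{-6}$ otherwise, and put $D=\mathrm{diag}(d_i)$. Suppose that $1\notin S_k$ and $N(k+1)\le r/2$. Then $r^k=Aw$, where $w$ is supported on $S_k\cup\{1\}$ and $w_1=1$. So
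\[
g=A^Tr^k=f+n^{-6}w,\qquad f=U_R^TU_Rw .
\]
By \eqref{e:thin}, $\|f\|=\|U_Rw\|\ge n^{-5}$. By \eqref{e:small}, for small enough $c'$,
\[
|g_1|\le\big(\sqrt{32c'^3/n}+1/n\big)\|f\|<c_2\|f\|/\sqrt n .
\]
On the other hand, \eqref{e:spread} gives $\|f_I\|\ge c_2\|f\|$ whenever $|I|=\lceil n/2\rceil$. Thus at least $n/2$ entries of $f$ have modulus at least $c_2\|f\|/\sqrt n$. At least $N$ of them lie outside $S_k\cup\{1\}$, where $g$ and $f$ agree. Hence $1\notin S_{k+1}$, and induction proves (i).

\emph{Part (ii).} We construct a sequence of sets from $U$ alone, and then choose $D$ so that gOMP follows it.

Let $u_1,\dots,u_n$ be the rows of $U$, written as columns, and let $F_j$ be the span of the first $j$. Start from $S_0=\emptyset$. Given $S_k$ of size $kN$, with $k<T$, put $X_k=U_{[kN],S_k}$ and $\rho_k=\sigma_1(X_k)$. Define
\[
\Pi_kw=w-U_{[kN]}^TX_k^{-T}w_{S_k},\qquad z_k=\Pi_ku_{kN+1},
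\]
with $\rho_0=1$ and $\Pi_0=I$. The map $\Pi_k$ projects onto $\{w:w_{S_k}=0\}$ along $F_{kN}$, and $\|\Pi_k\|\le2/\rho_k$. Form $S_{k+1}$ by adding the indices of the $N$ entries of $z_k$ of largest modulus. This set depends only on the first $kN+1$ rows.

We need two facts that hold w.h.p. The first is that, outside $S_k$, the moduli of the entries of $z_k$ exceed $n^{-5}$ and differ pairwise by more than $n^{-5}$. To see this, condition on the first $kN$ rows, and let $w=e_j$ or $w=e_j\pm e_{j'}$ with distinct $j,j'\notin S_k$. The vector $\Pi_k^Tw$ lies in $F_{kN}^\perp$ and agrees with $w$ outside $S_k$, so its norm is at least one. Since $u_{kN+1}$ is uniform on the sphere of $F_{kN}^\perp$, we get $\Pr\{|w^Tz_k|\le n^{-5}\}\le Cn^{-9/2}$. There are at most $n^2$ vectors $w$ and $2\sqrt n$ values of $k$ to consider.

The second fact is
\begin{equation}\label{e:rho}
\rho_0\cdots\rho_{T-1}\ge n^{-CT}.
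\end{equation}
For $1\le k<T$, let $X_k'$ consist of the first $(k-1)N+1$ rows of $X_k$. Put $r=\lfloor N/2\rfloor$ and $t_k=\lceil((k-1)N+1)/r\rceil$. The $t_k$ are distinct and at most $3T$, and $(t_k+1)r\le kN$. Let $I_t$ consist of the first $tr$ indices added. Then
\[
\sigma_1(X_k')\ge\sigma_1(U_{[t_kr],I_{t_k+1}}),
\]
so Lemma~\ref{l:chain} for $U^T$ gives $\prod_k\sigma_1(X_k')\ge n^{-CT}$.

The kernel of $X_k'$ has dimension $N-1$. As a subspace of $\mathbb R^n$, it is determined by the first $(k-1)N+1$ rows of $U$ and is orthogonal to them. Conditionally on these rows, the other $N-1$ rows of $X_k$ act on it as a square submatrix of a Haar matrix. By Lemmas~\ref{l:haar}(c) and~\ref{l:split}, $\rho_k\ge n^{-5}\sigma_1(X_k')/3$, except with probability $Cn^{-3}$. This proves \eqref{e:rho}.

Now define $D=\mathrm{diag}(d_j)$ by $d_1=1$,
\[
d_{kN+2}=n^{-11}\rho_k^3\,d_{kN+1}\qquad(0\le k<T),
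\]
and $d_{j+1}=d_j$ for all other $j$. By \eqref{e:rho}, $\kappa\le n^{CT}$. Choose $i\notin S_T$ and $x=e_i$.

Suppose that gOMP has reached $S_k$ with $k<T$. Write $M=2/\rho_k$ and $g=A^Tr^k=\sum_jd_jr^k_ju_j$. Since $g$ vanishes on $S_k$,
\[
g=\Pi_kg=\beta z_k+f,\qquad\|f\|\le Md_{kN+2}\|r^k\|,
\]
for a scalar $\beta$. Also $r^k=Aw$, where $w$ agrees with $e_i$ outside $S_k$. The vector $z_k$ lies in $F_{kN+1}$ and vanishes on $S_k$, so
\[
n^{-5}<|(z_k)_i|=|z_k^Tw|\le M\|r^k\|/d_{kN+1}.
\]
As $g_i=\|r^k\|^2>0$, these two bounds give
\[
\|f\|\le M^2n^5\frac{d_{kN+2}}{d_{kN+1}}\,g_i=\frac{8g_i}{Mn^6}.
\]
In particular, $g_i\le M|\beta|+g_i/2$. Therefore
\[
\|f\|\le16n^{-6}|\beta|<n^{-5}|\beta|/2 .
\]
By the first fact, the $N$ entries of $g$ of largest modulus have the same indices as those of $z_k$. So gOMP moves to $S_{k+1}$. After $T$ iterations it has selected $S_T$, which does not contain $i$. \hfill$\Box$

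\begin{thebibliography}{99}
\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.
\bibitem{WKS} J.~Wang, S.~Kwon, and B.~Shim, ``Generalized orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~12, 2012.
\bibitem{LT} E.~Liu and V.~N. Temlyakov, ``The orthogonal super greedy algorithm and applications in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012.
\bibitem{WZLT} J.~Wen, Z.~Zhou, D.~Li, and X.~Tang, ``A novel sufficient condition for generalized orthogonal matching pursuit,'' arXiv:1603.01507.
\bibitem{CG} W.~Chen and H.~Ge, ``A sharp bound on RIC in generalized orthogonal matching pursuit,'' arXiv:1604.03306.
\bibitem{Zhang} T.~Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, 2011.
\bibitem{Xu} Z.~Xu, ``The performance of orthogonal multi-matching pursuit under RIP,'' arXiv:1210.5323.
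\bibitem{WKLS} J.~Wang, S.~Kwon, P.~Li, and B.~Shim, ``Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis,'' arXiv:1304.0941.
\bibitem{AS} K.~Axiotis and M.~Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588.
\bibitem{KR} S.~P. Kasiviswanathan and M.~Rudelson, ``Restricted isometry property under high correlations,'' arXiv:1904.05510.
\bibitem{Sz} S.~J. Szarek, ``Condition numbers of random matrices,'' \emph{J. Complexity}, vol.~7, no.~2, 1991.
\bibitem{SX} J.~W. Siegel and J.~Xu, ``Optimal convergence rates for the orthogonal greedy algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~5, 2022.
\bibitem{LS} Y.~Li and J.~W. Siegel, ``Entropy-based convergence rates of greedy algorithms,'' arXiv:2304.13332.
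\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, no.~2, 2011.
\bibitem{HT} H.~Huang and K.~Tikhomirov, ``Average-case analysis of the Gaussian elimination with partial pivoting,'' \emph{Probab. Theory Related Fields}, vol.~189, 2024.
\end{thebibliography}

\end{document}
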